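# Tracking Control and Division of Roles Using Noisy Broadcast Signals: The Critical Number of Agents

Claude

*Autonomous unpublished manuscript*

*Abstract*—Broadcast control aims to make a plant track a reference while each of $m$ agents takes a prescribed role, using only the tracking error. If the agents measure this error with accuracy $\delta$, leaky integrators leave a tracking error and a role error whose product is of order $\delta$. This paper determines the cost of removing this trade-off. We consider a constant reference, a known stable sampled plant without zeros on the unit circle, monotone Lipschitz roles with actuator reserve, and agents that start from arbitrary states without a common time origin. We construct deterministic agents with distinct labels that reduce both errors to the optimal order $\delta$ in time $\delta^{-O(1)}\exp(O(m\delta^2))$, even if a quarter of them have failed. Conversely, all agents that improve the product by more than a constant factor need expected time $\delta^{3}\exp(\Omega(m\delta^2))$, even with randomization and unlimited memory. Within a sufficiently large polynomial time budget, the best accuracy therefore changes from order $\delta$ to order $\sqrt\delta$ when $m$ is of order $\delta^{-2}\log(1/\delta)$. The results are asymptotic in $\delta$, and the construction is not computationally efficient.

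*Index Terms*—Broadcast control, deterministic mechanism, division of roles, fundamental limits, self-stabilization, tracking control

## I. INTRODUCTION

Generators that feed one grid, or motors that drive one shaft, have two tasks. Their total effort must match the demand, and it must be divided properly, so that efficient units work and inefficient units rest. Distributed averaging integral control accomplishes both by exchanging the integrator states over a network [1]. Its sensitivity to noise is analyzed in [2].

Broadcast control dispenses with the network. Stochastic mechanisms for this purpose were developed in [3]–[5]. Amano, Jimbo, and Fujimoto [6] proposed deterministic agents that receive only the tracking error and whose tendency to run or stop is set by design parameters. Their analysis concerns tracking for strictly positive real plants with exact measurements, and the division of roles is demonstrated numerically. Their work raises two questions. Can prescribed roles be guaranteed from the tracking error alone? Is anything lost by giving up randomization?

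Measurement errors are the main obstacle. Separate integrators retain their initial differences, and unequal sensor biases drive them apart [7]. Weitenberg et al. [8] analyzed the standard remedy, the leaky integrator, for nonlinear power networks. With a leak, a steady tracking error $\epsilon$ encodes the operating point, and a bias $\delta$ produces a role error of order $\delta/\epsilon$. One of the two errors is thus at least of order $\sqrt\delta$.

Agents can also signal through the plant. Small superimposed oscillations are used for load sharing in microgrids [9]. Dornhaus et al. [10] use oscillations to allocate interchangeable agents to tasks under noisy feedback, assuming that all agents begin their phases together. To our knowledge, earlier work does not determine whether the trade-off can be removed from arbitrary initial states, or at what cost.

This paper answers these questions for one shared plant, under the assumptions of Section II. The results are as follows.

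1) Deterministic agents achieve tracking and role errors of order $\delta$, for every number of agents and every bounded measurement error. Positive realness is not required.
2) Their recovery time is at most $\delta^{-C}e^{Cm\delta^2}$.
3) Any agents whose product of errors is at most $c\delta$ need recovery time at least $\delta^3e^{cm\delta^2}$. Randomization can therefore improve only the constant in the exponent and the polynomial factor.

The construction borrows several ideas. A proposal that respects an existing majority comes from the phase-king method [11]. Running many agreement attempts so that one succeeds is the idea of simultaneous consensus [12]. Recovering most users from a noisy sum follows reconstruction arguments [13] and signature coding [14], and trimmed averaging comes from approximate agreement [15]. Self-stabilizing clocks are known for channels on which one sender can be heard [16]. Here, when $m\delta$ is large, the whole output of any single agent is below the measurement error.

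Section II states the problem. Section III gives the controllers, and Section IV gives the matching limit. Section V discusses the scope of the results, and Section VI concludes. The proofs are in the Appendix.

## II. PROBLEM FORMULATION

### A. Controlled System

The plant is sampled at integer times, called ticks:
$$x(t+1)=A_px(t)+b_pu_p(t),\qquad y_p(t)=c_px(t),\qquad u_p=\frac1m\sum_{i\in\mathcal A}u_i. \tag{1}$$
Here $u_i\in[-1,1]$ is the input of agent $i$, and $\mathcal A\subseteq\{1,\dots,m\}$ is the set of working agents. Failed agents produce zero. Let $G(z)=c_p(zI-A_p)^{-1}b_p$, let $g$ be the impulse response, and put $\Gamma=\sum_k|g_k|$.

**Assumption 1:** The matrix $A_p$ is Schur stable, $G(1)=1$, and $G$ has no zero on the unit circle. The state $x(0)$ lies in a fixed bounded set that contains the equilibria for all constant inputs in $[-1,1]$.

Nonminimum-phase plants are allowed. Every stable continuous-time plant with nonzero static gain satisfies the conditions on $A_p$ and $G$ after normalization, provided that the sampling period is long enough and the output is read just before the input is updated. Indeed, $G(z)$ then approaches $z^{-1}$ uniformly on the unit circle.

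The reference $r$ is constant, and the tracking error is $e=r-y_p$.

**Assumption 2:** Agent $i$ receives $e_i(t)$, where $|e_i(t)-e(t)|\le\delta$. The measurement errors are otherwise arbitrary and may depend on the past.

An agent is a time-invariant machine. From its state and $e_i(t)$, it produces $u_i(t)$ and its next state. It is *deterministic* if this is a function, and *stochastic* if it may also use private independent randomness. Its state space is unrestricted. It may contain a clock, but the initial reading of that clock is arbitrary.

### B. Control Objective

As in [6], roles are specified by functions $\sigma_i$ of a scalar variable. Write $\sigma=\frac1m\sum_{i\in\mathcal A}\sigma_i$.

**Assumption 3:** Each $\sigma_i:[0,1]\to[-1/2,1/2]$ is nondecreasing and $L$-Lipschitz, where $L\ge1$. The set $\mathcal A$ has at least $3m/4$ elements, and $\sigma(\varphi)-\sigma(\varphi')\ge\mu(\varphi-\varphi')$ for $\varphi\ge\varphi'$, where $0<\mu\le1$. This slope condition also holds when no agent has failed. Finally, $r=\sigma(\varphi^*)$ for some $\varphi^*\in[0,1]$.

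The *role* of agent $i$ is $u_i^*=\sigma_i(\varphi^*)$. If $\sigma_i$ is the response of a unit to a normalized price, the roles are the economic dispatch. An agent whose function vanishes on an interval is meant to stop there.

A *scenario* consists of $\mathcal A$, $r$, $x(0)$, and measurement errors satisfying the assumptions, together with arbitrary initial states of the agents. We require the following.

**Specification 1:** The only input of agent $i$ is $e_i$.

**Specification 2:** From some tick $t_{\rm rec}$ onward,
$$|e(t)|\le\epsilon,\qquad |u_i(t)-u_i^*|\le\eta\quad(i\in\mathcal A). \tag{2}$$

**Specification 3:** The first such tick satisfies $\mathbb E\,t_{\rm rec}\le T$ in every scenario.

We then say that the agents have *accuracy* $(\epsilon,\eta)$ and *recovery time* $T$. By convention $T\ge1$.

Positive constants $c$, $C$, and those implicit in $O(\cdot)$, depend only on the plant, its set of initial states, $L$, and $\mu$. Throughout, $\delta>0$ is smaller than such a constant. No constant depends on $m$.

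## III. DECENTRALIZED CONTROL USING NOISY BROADCAST SIGNALS

A finite filter first removes the plant dynamics.

**Lemma 1.** There are $\rho=C\delta$ and $D=O(\log(1/\delta))$ with the following property. Consider the reduced system in which agent $i$ knows, from tick $t+1$ on, a number $v_i(t)$ satisfying
$$|v_i(t)-(u_p(t)-r)|\le\rho. \tag{3}$$
Suppose that deterministic agents in this system ensure $|u_p-r|\le\epsilon'$ and $|u_i-u_i^*|\le\eta$ from tick $T'$ on, for all initial states. Then deterministic agents for (1) have accuracy $(\Gamma\epsilon'+\delta,\eta)$ and recovery time $D(T'+5)$.

*Proof.* See Appendix A.1. □

We describe both controllers in the reduced system. Let $\Pi$ denote projection onto $[0,1]$.

### A. Leaky Integral Controller

For comparison, consider a saturated version of the controller in [8]:
$$\varphi_i(t+1)=(1-\kappa)\varphi_i(t)+\kappa\,\Pi\!\left(\frac12-\frac{v_i(t)}{\epsilon_0}\right),\qquad u_i=\sigma_i(\varphi_i), \tag{4}$$
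with $\varphi_i\in[0,1]$ and $\kappa=\rho/L$.

**Theorem 1.** Suppose that Assumptions 1–3 hold, $C\delta\le\epsilon\le\eta\le1$, and $\epsilon\eta\ge C\delta$. For every $m$, controller (4) with a suitable $\epsilon_0$ has accuracy $(\epsilon,\eta)$ and recovery time $\delta^{-2}$.

*Proof.* See Appendix A.1. □

### B. Autonomous Marker Controller (AMC)

To do better, we encode the operating point in the timing of a small ripple. The agents must then agree on when a ripple pattern begins. This is difficult because a signal near a decision threshold can be read differently by different agents, as in the obstruction to deterministic consensus [17]. The AMC therefore makes $m$ attempts in parallel. Each agent announces a starting time by a burst. Although any particular announcement can be concealed, most of them cannot be concealed at once. Once one starting time has a clear majority, it persists and the bursts cease.

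The parameters are
$$h=24\rho,\quad H=6000\rho,\quad M=\lceil1/\rho\rceil,\quad \beta=1/M,\quad F=M+2,\quad \kappa=\frac{\beta}{2LN},$$
where $N$ is the least prime with $N\ge48mF$. Thus $N=O(m/\delta)$. Let $B=KN$, where the integer $K\ge\max\{1/\rho,2m,5\}$ is chosen in Lemma 2 below.

That lemma also provides sequences $a_j$ with values $\pm1$ on $\{0,\dots,B-N-2\}$ and zero elsewhere. The *burst* of agent $j$ is
$$w_j(t)=\tfrac18\big(a_j(t)-a_j(t-N)\big). \tag{5}$$
Write $\Delta f(t)=f(t)-f(t-1)$.

The input of agent $i$ is
$$u_i(t)=\sigma_i(\varphi_i(t))+q_i(t)+\ell_i(t), \tag{6}$$
where $q_i$ is the ripple and $\ell_i$ is its current burst, or zero. It stores $\varphi_i,\zeta_i\in[0,1]$ and computes
$$p_i(t)=v_i(t)-\frac1F\sum_{k=0}^{F-1}v_i(t-k),\qquad \hat X_i(t)=\frac1{KH}\sum_{k=1}^Kp_i(t-kN). \tag{7}$$
The value $\hat X_i(t)$ is available from tick $t-N+1$. The agent follows five rules.

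**1) Marking.** Tick $t$ is *retained* if $\hat X_i(t)>0.6$. It is *proposed* if it is congruent modulo $N$ to an entry of the list in Rule 4. The agent *marks* $t$ if it marked none of the preceding $F-1$ ticks and one of the following holds:

- $t$ is retained;
- $t$ is proposed, and none of the following $F-1$ ticks is retained.

**2) Averaging.** A mark at $t$ starts a *frame* of $F$ ticks, with $q_i(t)=H$, $q_i(t+1)=0$, and
$$q_i(t+1+n)=h\,\mathbf 1[\varphi_i(t)\ge n\beta],\qquad n=1,\dots,M.$$
Outside frames, $q_i=0$. If $\hat X_i(t)>0.65$, then at tick $t+F$ the agent sets
$$\zeta_i=\beta\sum_{n=1}^M\psi\!\left(\frac{v_i(t+1+n)-v_i(t+1)}h\right),\qquad \psi(z)=\Pi\!\left(2z-\tfrac14\right). \tag{8}$$
At other ticks $\zeta_i$ is unchanged.

**3) Announcing.** Agent $i$ has a *turn* every $10B+i$ ticks. It skips a turn at $t$ if $\hat X_i(t')>0.65$ for some $t'\in(t-N,t]$. Otherwise, let $\theta$ be the first tick with $|\theta-t|<F$ and $\hat X_i(\theta)>0.55$, or let $\theta=t$ if there is none. The agent emits $w_i(\cdot-s)$ with start $s=\theta+N$.

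**4) Listening.** The agent decodes every $B$ ticks. For a decoding at $\tau$, a *schedule* assigns to each $j$ a start $s_j\in(\tau-3B,\tau)$, or $s_j=\infty$ for no burst. A start is *complete* if it lies in $[\tau-2B,\tau-B]$. Using a fixed order, the agent selects the first schedule, if any, for which
$$\Big|\Delta v_i(t)-\frac1m\sum_j\Delta w_j(t-s_j)\Big|\le2H\qquad(\tau-2B\le t<\tau). \tag{9}$$
It keeps the complete starts of this schedule on its list during $[\tau,\tau+2B)$.

**5) Integrating.** At every tick,
$$\varphi_i(t+1)=(1-\kappa)\varphi_i(t)+\kappa\,\Pi\big(\zeta_i(t)-v_i(t)\big). \tag{10}$$

The rules use only differences between times, so they define a time-invariant machine. The input (6) is clipped to $[-1,1]$. Clipping is inactive once the initial memory has been overwritten, since $0\le q_i\le H\le1/4$ and $|\ell_i|\le1/4$. An agent needs its label, its own $\sigma_i$, and the common parameters and bursts. It does not need $r$, $\mathcal A$, or the other role functions.

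**Theorem 2.** Suppose that Assumptions 1–3 hold. For every $m$, the deterministic AMC has accuracy $(C\delta,C\delta)$ and recovery time
$$T\le\delta^{-C}\exp(Cm\delta^2).$$

*Proof.* See Appendix A.2. □

## IV. LIMITS OF BROADCAST CONTROL

The next theorem applies to all agents of Section II. They may be different from each other, stochastic, and designed with knowledge of all role functions.

**Theorem 3.** Suppose that Assumptions 1–3 hold and that some agents have accuracy $(\epsilon,\eta)$ and finite recovery time $T$. Then $\epsilon\ge\delta$ and $\eta\ge\delta$. If moreover $\epsilon\eta\le c\delta$, then
$$T\ge\delta^3\exp(cm\delta^2).$$

*Proof.* See Appendix A.3. □

The scenarios that force this delay involve no failures and no adaptive attack. Each sensor is a uniform quantizer with a fixed offset. Combining Theorems 1–3 gives the following description.

**Corollary 1.** Under Assumptions 1–3, let $C\delta\le\epsilon\le\eta\le1$, and let $T^*$ be the infimum of the recovery times at accuracy $(\epsilon,\eta)$. Whether deterministic or stochastic agents are allowed,
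$$
\begin{aligned}
&T^*\le\delta^{-2} &&\text{if }\epsilon\eta\ge C\delta,\\
&\delta^3e^{cm\delta^2}\le T^*\le\delta^{-C}e^{Cm\delta^2}&&\text{if }\epsilon\eta\le c\delta.
\end{aligned}
$$
In particular, fix $k\ge2C$, with $C\ge1$, and allow recovery time $\delta^{-k}$. The best value of $\max\{\epsilon,\eta\}$ is of order $\delta$ if $m\le\delta^{-2}\log(1/\delta)$. It is of order $\sqrt\delta$ if $m>(k+3)c^{-1}\delta^{-2}\log(1/\delta)$.

## V. DISCUSSION

The quantity $m\delta^2$ compares the measurement error with the fluctuation $m^{-1/2}$ of an uncoordinated population. It is not necessary that one agent be detectable, which would require $m\delta$ to be bounded. When $m\delta^2$ is large, however, the population can remain unaware of its own activity until a large deviation occurs.

The exponential delay is entirely due to the missing time origin. With a common clock, all agents can mark every $F$th tick and use Rules 2 and 5, with $N=F$ and without the test on $\hat X_i$. The last two steps of Appendix A.2 then give accuracy of order $\delta$ in time polynomial in $1/\delta$, for every $m$.

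The AMC establishes what is attainable and is not intended for direct implementation. Its constants are large, it stores $O(DB)$ samples, and it decodes by exhaustive search. It uses distinct labels, common sampling instants, a plant model, and actuator reserve for transient bursts. An agent whose role is to stop still emits a ripple of order $\delta$. No numerical experiments are reported. Corollary 1 also leaves open the constant in the exponent and the band $c\delta<\epsilon\eta<C\delta$.

## VI. CONCLUSION

For a stable sampled plant under Assumptions 1–3, prescribed roles and tracking can both be achieved at the order of the measurement error, using that measurement alone. Improving on the leaky-integrator trade-off by more than a constant factor takes time $\exp(\Theta(m\delta^2))$, up to powers of $\delta$. Deterministic agents attain this order. Efficient decoding, unlabeled agents, and asynchronous sampling are subjects for further study.

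## APPENDIX

### A.1 Proofs of Lemma 1 and Theorem 1

*Proof of Lemma 1.* By Assumption 1, $1/G(z)=\sum_{k\in\mathbb Z}f_kz^{-k}$ near the unit circle. The coefficients decay exponentially in both directions and sum to one. Extend $u_p$ by zero to negative times. Then $f*(r-g*u_p)=r-u_p$, and $e$ differs from $r-g*u_p$ by an exponentially decaying transient. Hence, for $t\ge3D$,
$$\Big|-\sum_{|k|\le D}f_ke_i(t-D-k)-\big(u_p(t-D)-r\big)\Big|\le\|f\|_1\delta+Ce^{-cD}.$$
Take $D=O(\log(1/\delta))$ so that the last term is at most $\delta$, and put $\rho=(\|f\|_1+1)\delta$.

The sum is available at tick $t$. Let each agent run $D$ copies of its reduced controller in rotation. The copies acting on one residue class modulo $D$ form a reduced system satisfying (3). No agreement on the numbering of the classes is needed.

All classes satisfy their bounds from tick $D(T'+4)$ on. After another $D$ ticks, stability gives $|e|\le\Gamma\epsilon'+Ce^{-cD}\le\Gamma\epsilon'+\delta$. □

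In the rest of the Appendix, put $\underline\varphi=\min_{\mathcal A}\varphi_i$, $\overline\varphi=\max_{\mathcal A}\varphi_i$, and $S=\overline\varphi-\underline\varphi$.

*Proof of Theorem 1.* Let $\rho\le\epsilon_0\le1$. Equations (3) and (4) give $S(t+1)\le(1-\kappa)S(t)+2\kappa\rho/\epsilon_0$. Thus $S\le3\rho/\epsilon_0$ after $O(\kappa^{-1}\log(1/\delta))$ ticks.

While $u_p-r\ge\epsilon_0/2+\rho$, every $\varphi_i$ is multiplied by $1-\kappa$, and $u_p$ does not increase. Since $u_p-r\le L\overline\varphi$, this lasts for at most $O(\kappa^{-1}\log(1/\delta))$ ticks. Also, $u_p$ changes by at most $L\kappa=\rho$ per tick. With the symmetric argument, we obtain $|u_p-r|\le\epsilon_0/2+2\rho$ from then on.

Finally, $\mu|\varphi_i-\varphi^*|\le|\sigma(\varphi_i)-r|\le|u_p-r|+LS$. Lemma 1 gives accuracy $(C\epsilon_0,C(\epsilon_0+\delta/\epsilon_0))$ in time $O(\delta^{-1}\log^2(1/\delta))\le\delta^{-2}$. Take $\epsilon_0$ to be a sufficiently small constant times $\epsilon$. □

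### A.2 Proof of Theorem 2

#### Step 1: Most announcements can be decoded

Put $\alpha=10^{-4}$. Two schedules $s,s'$ *conflict at* $j$ if $s_j\ne s'_j$ and at least one of these starts is complete.

**Lemma 2.** There are $K\le\delta^{-C}e^{Cm\delta^2}$ and sequences $a_j$ such that any two schedules satisfying (9) for the same data conflict at fewer than $\alpha m$ indices.

*Proof.* Choose all nonzero entries of the $a_j$ as independent uniform signs. By translation, fix $\tau=0$. Fix two schedules with $k\ge\alpha m$ conflicts, and put
$$V(t)=8\sum_j\big(\Delta w_j(t-s_j)-\Delta w_j(t-s'_j)\big),\qquad -2B\le t<0.$$
If both fit the same data, then $|V(t)|\le b:=32mH$ throughout this window.

For each conflicting index choose a complete start, say $s_j$. Call $t$ *interior for* $j$ if $N+1\le t-s_j\le B-N-2$. There are at least $B/2$ such ticks, all in the window. At each of them, $8\Delta w_j(t-s_j)$ involves four signs, at the positions $t-s_j-\{0,1,N,N+1\}$. No other translate of this set contains it. Therefore at least one entry of $a_j$ has coefficient $\pm1$ in $V(t)$.

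On average, a tick of the window is interior for at least $k/4$ indices, and it is never interior for more than $k$. Hence at least $B/4$ ticks are interior for at least $n=\lceil\alpha m/8\rceil$ indices. At such a tick, $V(t)$ is a sum $W_n$ of $n$ independent signs plus an independent symmetric variable. Consequently,
$$\Pr(V(t)>b)\ge\tfrac12\Pr(W_n>b).$$

For small $\delta$ we have $b<n$. Let $y$ be the least integer greater than $b$ with the parity of $n$. Then $y\le\min\{n,b+2\}$. We use the standard bound $\binom nl2^{-n}\ge(n+1)^{-1}e^{-n\,\mathrm{KL}(l/n\|1/2)}$, together with $\mathrm{KL}(z\|1/2)\le4(z-1/2)^2$. These give $\Pr(W_n=y)\ge(n+1)^{-1}e^{-y^2/n}$. Since $y^2/n\le2b^2/n+8$, it follows that
$$\Pr(V(t)>b)\ge p_0:=\frac{e^{-8}}{2(m+1)}\,e^{-Cm\delta^2}.$$

Each $V(t)$ involves at most $8m$ signs, and each sign occurs at no more than eight ticks. A greedy choice among the above ticks therefore gives at least $B/(256m)$ ticks with disjoint sets of signs. The probability that $|V|\le b$ throughout the window is at most $\exp(-p_0B/(256m))$.

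There are at most $(3B)^{2m}$ pairs of schedules. Because $\log(3B)\le2\sqrt B$, the union bound is less than one if $\sqrt B>1024m^2/p_0$. Thus
$$K=\big\lceil\max\{1/\rho,\ (1025m^2/p_0)^2\}\big\rceil$$
suffices. The stated bound follows from $m\le\delta^{-2}e^{m\delta^2}$. □

Fix these sequences and an arbitrary scenario. From now on, only working agents are counted.

After $O(B)$ ticks, all frames, bursts, list entries, and stored measurements have been produced by the rules. Place the origin of time $20B$ ticks later. The variables $\varphi_i,\zeta_i$ and the phases of the counters remain arbitrary. We use the following facts.

- Marks of one agent are at least $F$ ticks apart.
- Starts of bursts of one agent are more than $3B$ ticks apart.
- Each $\varphi_i$ moves by at most $\kappa$ per tick. Hence $\sigma_i(\varphi_i)$ moves by at most $\rho$ in $F$ ticks.

In (9), the true schedule has residual at most $2\rho+\rho+H\le2H$. A schedule is therefore always selected. By Lemma 2, it conflicts with the true schedule at fewer than $\alpha m$ indices. We call these conflicts *decoding errors*.

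#### Step 2: A clear majority persists

Let $\chi(t)$ be the number of agents that mark $t$, divided by $m$, and put
$$X(t)=\frac1K\sum_{k=1}^K\chi(t-kN).$$
The separation of marks gives
$$X(t)+X(t')\le1\qquad(0<|t-t'|<F). \tag{11}$$

**Lemma 3.** For $t\ge-10B$, every agent satisfies $|\hat X_i(t)-X(t)|\le0.01$.

*Proof.* Substitute (3) and (6) into (7). The reference cancels. The errors in $H\hat X_i(t)-HX(t)$ are bounded as follows.

Measurement errors contribute at most $2\rho$, and the terms $\sigma_j(\varphi_j)$ at most $\rho$. Pulses of height $h$ contribute at most $24\rho$. Marks in the moving average contribute at most $H/F$.

By (5), $\ell_j(t)=\frac18(\tilde a_j(t)-\tilde a_j(t-N))$, where $\tilde a_j$ is a sum of disjoint translates of $a_j$. Its average over $K$ ticks spaced $N$ apart telescopes and has magnitude at most $1/(4K)$. Bursts therefore contribute at most $1/(2K)\le\rho$.

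The total is $28\rho+H/F\le0.01H$, since $F\ge200$ for small $\delta$. □

Call $t$ *locked* if $X(t)>0.61$.

**Lemma 4.** If $t\ge-N$ is locked, then every agent marks $t+nN$ for all $n\ge0$. Moreover, $X(t+nN)\ge3/4$ for $n\ge K$.

*Proof.* Every agent retains $t$. A tick $t'\in(t-F,t)$ is not retained, by (11) and Lemma 3. Nor can it be marked as a proposed tick, because $t$ is retained. Hence every agent marks $t$.

Thus $\chi(t)=|\mathcal A|/m$, which is the largest possible value, and $X(t+N)\ge X(t)$. Both claims follow by induction. □

#### Step 3: Some tick becomes locked

**Lemma 5.** Some tick in $[-N,(10N+15)B]$ is locked.

*Proof.* Suppose not. By Lemma 3, no turn in $[0,(10N+15)B]$ is skipped. Write the turns of agent $j$ as
$$t_j^k=t_j^0+k(10B+j),\qquad 0\le t_j^0<10B+j.$$
Since $K\ge2m$,
$$10kB\le t_j^k\le10kB+11B\qquad(0\le k\le N+1). \tag{12}$$

*Separating the announcements.* Let $\|\cdot\|$ denote distance modulo $N$. Call $j$ *isolated at* $k$ if $\|t_j^k-t_{j'}^{k'}\|\ge4F$ for all $j'\ne j$ and $|k'-k|\le1$.

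For fixed $j'$ and $k'-k$, this difference is congruent to a constant plus $k(j-j')$. Since $N>m$ is prime, it takes each residue once as $k$ runs through $1,\dots,N$. Thus $j$ fails to be isolated for at most $24mF\le N/2$ values of $k$.

Fix $k\in\{1,\dots,N\}$ at which at least half of the agents are isolated. Their zones
$$Z_j=\{t':\|t'-t_j^k\|<2F\}$$
are pairwise disjoint.

*Finding an announcement that is heard.* Say that agent $i$ is *misled about* an isolated agent $j$ if one of its decodings in $[t_j^k-3B,t_j^k+4B]$ has either of the following:

- an error at index $j$;
- an error at an index whose decoded start belongs to $Z_j$.

By (12), all these intervals lie in one interval of length $18B$, which contains at most 19 decodings of agent $i$. Each error concerns at most two isolated agents. Hence $i$ is misled about at most $38\alpha m$ of them.

By double counting, there is an isolated $j$ about which at most $76\alpha m<0.01m$ agents are misled. Call all other agents *informed*. Write $t=t_j^k$, and let $\theta$ and $s=\theta+N$ be the values chosen by $j$ in Rule 3.

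Consider an entry in $Z_j$ on the list of an informed agent during $[t-B,t+4B]$. It comes from a decoding in $[t-3B,t+4B]$, so it is a true start, and it lies in $[t-5B,t+3B]$. The corresponding turn lies in $[t-6B,t+4B]$. By (12), its index is $k-1$, $k$, or $k+1$.

A start is within distance $F$ modulo $N$ of its turn. Isolation therefore excludes every agent other than $j$. The other turns of $j$ are at least $10B$ ticks from $t$. Thus the entry is $s$. We conclude that

(a) during $[t-B,t+4B]$, an informed agent proposes no tick of $Z_j$ other than those congruent to $\theta$.

Each informed agent also decodes once in $[s+B,s+2B)$. The start $s$ is complete in that decoding and is decoded correctly. Hence

(b) every informed agent proposes all ticks congruent to $\theta$ in $[s+2B,s+3B)$.

*Excluding competing marks.* Let $0<|\theta'-\theta|<F$, so that $\theta'\in Z_j$. We have $X(\theta')\le0.56$. Indeed, if Rule 3 found a tick with estimate above $0.55$, then $X(\theta)>0.54$ and (11) applies. Otherwise $\theta=t$ and $\hat X_j(\theta')\le0.55$.

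We claim that no agent retains $\theta'+nN$ for $n\ge0$ with $\theta'+nN\le t+4B$. Suppose this holds for all smaller $n$. By (a), only misled agents have marked those earlier ticks, so $\chi\le0.01$ at each of them. The remaining terms of $X(\theta'+nN)$ are terms of $X(\theta')$. Therefore
$$X(\theta'+nN)\le X(\theta')+0.01\le0.57.$$
Every estimate is at most $0.58$, which proves the claim.

By the claim and (a), informed agents neither retain nor mark these competing ticks. By (b) and Rule 1, they mark all $K$ ticks congruent to $\theta$ in $[s+2B,s+3B)$. Hence $X(s+3B)\ge0.75-0.01$. Since $s+3B\le(10N+15)B$, this is a contradiction. □

By Lemmas 3–5, after $O(NB)$ ticks every interval of $N$ ticks contains a tick that all agents mark and at which all estimates exceed $0.65$. All subsequent turns are skipped. After another $O(B)$ ticks, all bursts have ended, and every $\zeta_i$ comes from a frame that began after they ended. The remaining steps concern these later ticks.

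#### Step 4: The ripple provides averaging

Other ticks may also become locked, and the agents need not use the same frame in (8). The next lemma allows for this. Put
$$P_t(n)=\frac1m\#\{j\in\mathcal A:\varphi_j(t)\ge n\beta\},\qquad Y(t)=\beta\sum_{n=1}^M\psi(P_t(n)).$$

**Lemma 6.** Every agent satisfies
$$\underline\varphi(t)-2\beta\le\zeta_i(t)\le\overline\varphi(t)+2\beta,\qquad |\zeta_i(t)-Y(t)|\le\tfrac14S(t)+2\beta.$$

*Proof.* The value $\zeta_i(t)$ comes from a frame starting at some $t'\in[t-2N,t]$ with $\hat X_i(t')>0.65$. This tick is locked, so all agents run that frame. The argument of $\psi$ in (8) therefore differs from $P_{t'}(n)$ by at most $3\rho/h=1/8$.

If $n\beta\le\underline\varphi(t')$, then $P_{t'}(n)\ge3/4$, and the corresponding values of $\psi$ in (8) and in $Y(t')$ both equal one. If $n\beta>\overline\varphi(t')$, both equal zero. There are at most $S(t')/\beta+1$ other terms, and each differs by at most $1/4$. Hence
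$$\underline\varphi(t')-\beta\le\zeta_i(t)\le\overline\varphi(t'),\qquad |\zeta_i(t)-Y(t')|\le\tfrac14(S(t')+\beta).$$

Between $t'$ and $t$, each $\varphi_j$ moves by at most $2N\kappa\le\beta$. Thus $S(t')\le S(t)+2\beta$ and $P_{t'}(n+1)\le P_t(n)$. The latter inequality also holds with $t$ and $t'$ exchanged. Since $\psi$ is nondecreasing with values in $[0,1]$, we get $|Y(t')-Y(t)|\le\beta$. The lemma follows. □

#### Step 5: Convergence

By (3), (10), and Lemma 6,
$$S(t+1)\le(1-\kappa)S(t)+\kappa\big(\tfrac12S(t)+4\beta+2\rho\big).$$
Therefore $S\le13\rho$ after $O(\kappa^{-1}\log(1/\delta))$ ticks. From then on, $\zeta_i=\varphi_i+O(\delta)$ and $v_i=\sigma(\varphi_i)-r+O(\delta)$.

Put $z=\varphi_i-\varphi^*$. Then $\sigma(\varphi_i)-r=\lambda z$ for some $\lambda\in[\mu,L]$. Since $\varphi_i-\mu z\in[0,1]$, we have $\Pi(\varphi_i-\lambda z)=\varphi_i-\lambda'z$ for some $\lambda'\in[\mu,L]$. As $\Pi$ is nonexpansive and $\kappa L\le1$, (10) gives
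$$|z(t+1)|\le(1-\kappa\mu)|z(t)|+C\kappa\delta.$$
After another $O(\kappa^{-1}\log(1/\delta))$ ticks, $|z|\le C\delta$ for every agent. By (6), $|u_i-u_i^*|\le C\delta$, and hence $|u_p-r|\le C\delta$.

The total time in the reduced system is $O(NB+\kappa^{-1}\log(1/\delta))$. Lemma 2 and $m\le\delta^{-2}e^{m\delta^2}$ bound this by $\delta^{-C}e^{Cm\delta^2}$. Lemma 1 completes the proof. □

### A.3 Proof of Theorem 3

We use only scenarios without failures. The admissible references form an interval $\mathcal R\subseteq[-1/2,1/2]$ of length at least $\mu$. Write $u_i^*(r)$ for the roles.

#### Step 1: The accuracy cannot be below $\delta$

Choose $r$ and $r+2\delta$ in $\mathcal R$. Use $e_i=e+\delta$ with the first reference and $e_i=e-\delta$ with the second. In both scenarios $e_i=r+\delta-y_p$. With the same initial states and randomness, the runs coincide.

The tracking errors differ by $2\delta$, so $\epsilon\ge\delta$. The averages of the roles also differ by $2\delta$. Some individual roles thus differ by at least $2\delta$, and $\eta\ge\delta$.

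#### Step 2: Populations whose activity is invisible

Suppose that $T<\delta^3e^{cm\delta^2}$, where $c\le1/(128\Gamma^2)$. We show that $\epsilon\eta\ge\mu\delta/374$. Choosing also $c<\mu/374$ then proves the theorem. Since $T\ge1$, our supposition implies $m\ge\delta^{-2}$. Put $t_1=\lceil T/\delta\rceil$.

For a real number $\xi$, run agent $i$ from a fixed state with the constant measurement $\xi$. Start observing it at an independent time uniform on $\{0,\dots,n-1\}$. Denote the observed inputs by $U_i^\xi(t)$, and put $\bar U_i(\xi)=\mathbb E\,U_i^\xi(t_1)$. Shifting the average gives
$$|\mathbb E\,U_i^\xi(t)-\bar U_i(\xi)|\le\frac{2t_1}{n}\le\frac{\delta}{8\Gamma}\qquad(0\le t\le t_1), \tag{13}$$
where $n$ is fixed large enough.

For a vector $\boldsymbol\xi=(\xi_1,\dots,\xi_m)$, define
$$\bar U=\frac1m\sum_i\bar U_i(\xi_i),\qquad R(\boldsymbol\xi)=\bar U+\frac1m\sum_i\xi_i.$$

**Lemma 7.** Suppose that the entries of $\boldsymbol\xi$ differ by at most $\delta/4$, that $r\in\mathcal R$, and that $|r-R(\boldsymbol\xi)|\le\delta/4$. Then, for every $i$,
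$$|\xi_i|\le\epsilon+\delta,\qquad|\bar U_i(\xi_i)-u_i^*(r)|\le\eta+4\delta.$$

*Proof.* Take the processes $U_i^{\xi_i}$ to be independent. Hoeffding's inequality [18] states that the mean of $m$ independent variables in $[-1,1]$ differs from its expectation by more than $a$ with probability at most $2e^{-ma^2/2}$. Together with (13), it shows that
$$\Big|\frac1m\sum_iU_i^{\xi_i}(t)-\bar U\Big|\le\frac\delta{4\Gamma}\qquad(0\le t\le t_1), \tag{14}$$
except with probability
$$2(t_1+1)e^{-m\delta^2/(128\Gamma^2)}\le6\delta^2\le\delta.$$

Start the closed loop with the agents in the states of these processes at time zero, and with the plant at its equilibrium for the input $\bar U$. Let the sensor of agent $i$ round $e$ to the nearest point of $\xi_i+2\delta\mathbb Z$. This satisfies Assumption 2. Use the same randomness in the closed loop as in the processes.

On the event (14), the closed-loop inputs equal $U_i^{\xi_i}(t)$ through tick $t_1$. Indeed, if they agree before $t$, then $|y_p(t)-\bar U|\le\delta/4$. It follows that $|e(t)-\xi_i|\le3\delta/4$, so the sensor returns $\xi_i$ and the inputs agree at $t$.

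Specification 3 holds for every initial state, and hence for these random ones. By Markov's inequality, (2) holds at $t_1$ except with probability $\delta$. With probability at least $1-2\delta$, we therefore have both
$$|\xi_i|\le\epsilon+\delta\qquad\text{and}\qquad|U_i^{\xi_i}(t_1)-u_i^*(r)|\le\eta.$$
The first inequality is deterministic. The second gives the claim on taking expectations, since the difference is always at most two. □

#### Step 3: Sweeping through the references

Start with $\xi_1=\dots=\xi_m=-2$. Raise the entries by $\delta/4$, one at a time in cyclic order, until all are at least $2$. The value $R(\boldsymbol\xi)$ starts at most $-1$ and ends at least $1$. Each step changes it by at most $3/m\le\delta/4$. Consequently, the steps that start with $R(\boldsymbol\xi)\in\mathcal R$ have total absolute change at least $\mu-\delta/4\ge\mu/2$.

Consider such a step, and let it raise entry $i$ from $\xi$ to $\xi+\delta/4$. Apply Lemma 7 to the vectors before and after the step, with the same reference $r=R(\boldsymbol\xi)$. We obtain
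$$|\bar U_i(\xi+\delta/4)-\bar U_i(\xi)|\le2\eta+8\delta.$$
Because $\eta\ge\delta$, this step changes $R$ by at most $11\eta/m$.

Lemma 7 also gives $|\xi|\le2\epsilon$. At most $16\epsilon/\delta+1\le17\epsilon/\delta$ values of $\xi$ in the sweep satisfy this bound, and each accounts for at most $m$ steps. Therefore
$$\frac\mu2\le\frac{17m\epsilon}\delta\cdot\frac{11\eta}m=\frac{187\,\epsilon\eta}\delta,$$
as required. □
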